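# Short Proofs for Query Rewriting with Disjunctive Existential Rules and Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the results of Leclère, Mugnier and Pérution-Kihli (KR 2023) on rewriting unions of conjunctive queries (UCQs) with disjunctive existential rules. We first give a short proof, in full generality, of their central theorem: piece-rewriting is sound and complete. The proof builds a single countermodel and needs no chase tree. Second, we show that their theorem on non-rewritable queries is false as stated, and we prove a corrected version for connected constant-free rules with a connected body. Finally, we reprove the undecidability of UCQ-rewritability through a disjunctive mapping, directly from the halting problem and without any rewriting operator. The reduction uses one fixed conjunctive query with two atoms, which answers one of their open questions.

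## 1 Introduction

Existential rules are a common language for ontologies and for mappings between database schemas. A query can be answered under such rules in two ways. The *chase* adds the consequences of the rules to the data. *Query rewriting* compiles the rules into the query, ideally producing a UCQ that can be evaluated on the data alone. For rules with conjunctive heads, rewriting can be carried out with *piece-unifiers* (Baget et al. 2011; König et al. 2015).

When heads contain disjunctions, the chase becomes a tree (Bourhis et al. 2016). A resolution-based rewriting method for this setting was given by Matos Alfonso, Chortaras and Stamou (2021). Leclère, Mugnier and Pérution-Kihli (2023), cited below as LMP, then extended piece-unifiers so that each step directly produces a conjunctive query (CQ). Their central theorem states that this operator is sound and complete. They build two negative results on it, one about finite unification sets (*fus*) and one about mappings.

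This paper makes three contributions.

- We prove soundness and completeness (LMP, Theorem 3) for arbitrary disjunctive existential rules (Theorem 1). The original proof combines four propositions on forward and backward steps with the completeness of the disjunctive chase and König's lemma. Ours consists of two short lemmas and one increasing sequence of fact bases.
- LMP (Theorem 5) state that a connected source-to-target rule with two disjuncts is never *fus* unless it is equivalent to a conjunctive rule. We give a counterexample (Proposition 1). We recover the conclusion when the rule is also constant-free and has a connected body, allowing recursion and any number of disjuncts (Theorem 2).
- We prove that rewritability through a disjunctive mapping is undecidable (LMP, Theorem 6), even for fixed schemas and a fixed CQ (Theorem 3). The original proof imports the undecidability of datalog boundedness and translates rewriting sequences in both directions. Ours uses only graph reachability and the halting problem for two-counter machines.

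The proofs of the three theorems are independent of each other, and none uses a result of LMP.

## 2 Preliminaries

**Generalities.** A term is a constant or a variable. A *substitution* maps terms to terms and fixes constants. It is the identity wherever it is left unspecified. A *homomorphism* from a set of atoms $X$ to a set of atoms $Y$ is a substitution $h$ of the variables of $X$ with $h(X)\subseteq Y$. We then say that $X$ *maps* to $Y$. A *safe copy* of $X$ is obtained by renaming its variables bijectively with fresh ones.

**Facts and queries.** A *set of facts* is any set of atoms, and a *fact base* is a finite one. Both may contain variables. As in LMP, queries are Boolean: a CQ is a finite set of atoms and a UCQ is a finite set of CQs. We write $F\models Q$ if the CQ $Q$ maps to $F$, and $F\models\mathcal Q$ if some member of the UCQ $\mathcal Q$ does.

**Rules.** A rule has the form $R=B\to H_1\lor\dots\lor H_n$, where $n\ge1$ and $B,H_1,\dots,H_n$ are nonempty finite sets of atoms, possibly with constants. It is *conjunctive* if $n=1$. The variables of $H_i$ that do not occur in $B$ are *existential*, and distinct disjuncts share no existential variable. Rule sets are finite.

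A *trigger* on $F$ is a pair $(R,h)$ where $h$ is a homomorphism from $B$ to $F$. It is *satisfied* in $F$ if some extension of $h$ maps some $H_i$ to $F$. Its application yields
$$\alpha_\lor(F,R,h)=\{F\cup h_i(H_i)\mid 1\le i\le n\},$$
where $h_i$ extends $h$ by sending the existential variables of $H_i$ to distinct fresh variables.

A *model* of a rule set $\mathcal R$ is a set of facts in which all triggers for $\mathcal R$ are satisfied. We write $F,\mathcal R\models\mathcal Q$ if every model of $\mathcal R$ to which $F$ maps satisfies $\mathcal Q$. Since the language has no equality, this is ordinary first-order entailment.

**Mappings.** Let $\mathcal S$ and $\mathcal T$ be disjoint sets of *source* and *target* predicates. A rule is *source-to-target* if its body is on $\mathcal S$ and its head is on $\mathcal T$. A *mapping* is a set of such rules.

**UCQ rewritability.** A *UCQ-rewriting* of $(\mathcal Q,\mathcal R)$ is a UCQ $\mathcal Q'$ such that, for every fact base $F$,
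$$F\models\mathcal Q'\iff F,\mathcal R\models\mathcal Q .$$
For a mapping, a *UCQ-$\mathcal S$-rewriting* is a UCQ on $\mathcal S$ for which this holds for every fact base on $\mathcal S$. The set $\mathcal R$ is *fus* if $(\mathcal Q,\mathcal R)$ has a UCQ-rewriting for every $\mathcal Q$.

We refute rewritability by a standard criterion. Given $(\mathcal Q,\mathcal R)$, call an atom $A\in F$ *critical* if $F,\mathcal R\models\mathcal Q$ but $F\setminus\{A\},\mathcal R\not\models\mathcal Q$.

**Lemma 1.** *If there are fact bases with arbitrarily many critical atoms, then $(\mathcal Q,\mathcal R)$ has no UCQ-rewriting. If $\mathcal R$ is a mapping and these fact bases are on $\mathcal S$, it has no UCQ-$\mathcal S$-rewriting.*

*Proof.* Let $F$ have $m\ge1$ critical atoms. Some CQ of the rewriting maps to $F$, and its image must contain every critical atom. This CQ has at least $m$ atoms, which is impossible for large $m$. ∎

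## 3 Piece-Rewriting with Disjunctive Rules

We begin by recalling the operator of LMP. A partition of a set of terms is *admissible* if no class contains two constants. A substitution *associated* with it sends each term to a chosen representative of its class, which must be the constant if there is one. The *join* of several partitions is obtained by collecting their classes and repeatedly merging those that intersect.

The following fact is immediate from these definitions.

> $(*)$ If a substitution $f$ is constant on every class of $P_1,\dots,P_n$, then it is constant on every class of their join. The join is therefore admissible, and $f\circ u=f$ for any substitution $u$ associated with it.

**Definition 1 (LMP).** A *disjunctive piece-unifier* $\mu$ of a UCQ $\mathcal Q$ with $R=B\to H_1\lor\dots\lor H_n$ specifies, for each $i$, a safe copy $Q_i$ of a CQ of $\mathcal Q$, subsets $\emptyset\ne Q_i'\subseteq Q_i$ and $H_i'\subseteq H_i$, and an admissible partition $P_i$ of the terms of $Q_i'\cup H_i'$. These must satisfy three conditions.

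- **(U1)** $u_i(Q_i')=u_i(H_i')$, where $u_i$ is associated with $P_i$.
- **(U2)** If a class of $P_i$ contains an existential variable of $H_i$, its other members are variables of $Q_i'$ that do not occur in $Q_i\setminus Q_i'$.
- **(U3)** The join of $P_1,\dots,P_n$ is admissible.

With $u$ associated with the join, $\mu$ produces the CQ
$$\beta_\lor(\mathcal Q,R,\mu)=u(B)\cup\bigcup_{i=1}^n u(Q_i\setminus Q_i').$$
A *rewriting step* adds this CQ to $\mathcal Q$. A *piece-rewriting* of $\mathcal Q$ with $\mathcal R$ is a UCQ obtained from $\mathcal Q$ by finitely many steps (possibly none) with rules of $\mathcal R$.

The next two lemmas describe the meaning of one step.

**Lemma 2 (From a unifier to a trigger).** *Let $F$ be a set of facts with $F\models\beta_\lor(\mathcal Q,R,\mu)$. There is a trigger $(R,h)$ on $F$ such that $F\cup h'(H_i)\models\mathcal Q$ for every $i$ and every extension $h'$ of $h$ to $H_i$.*

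*Proof.* Let $g$ map $\beta_\lor(\mathcal Q,R,\mu)$ to $F$, and put $f=g\circ u$. Then $f$ is constant on the classes of every $P_i$, and it maps $B$ and every $Q_i\setminus Q_i'$ to $F$. Let $h$ be its restriction to the variables of $B$.

Given $i$ and $h'$, change $f$ into $f'$ by giving the value $h'(z)$ to each existential variable $z$ of $H_i$ and to all members of its $P_i$-class, if it has one. By (U2), $f'$ is a well-defined substitution that agrees with $f$ on $B$ and on $Q_i\setminus Q_i'$. Thus it agrees with $h'$ on $H_i$, and it maps $Q_i\setminus Q_i'$ to $F$. It is still constant on the classes of $P_i$, so (U1) and $(*)$ give $f'(Q_i')=f'(H_i')\subseteq h'(H_i)$. Hence $f'$ maps $Q_i$ to $F\cup h'(H_i)$. ∎

**Lemma 3 (From a trigger to a unifier).** *Let $(R,h)$ be a trigger on a fact base $F$. Suppose that $F\not\models\mathcal Q$ and that every member of $\alpha_\lor(F,R,h)$ satisfies $\mathcal Q$. Then $F\models\beta_\lor(\mathcal Q,R,\mu)$ for some disjunctive piece-unifier $\mu$.*

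*Proof.* For each $i$, choose a safe copy $Q_i$ of a CQ of $\mathcal Q$ and a homomorphism $g_i$ from $Q_i$ to $F\cup h_i(H_i)$. The copies have fresh variables and all the $h_i$ extend $h$, so one substitution $f$ extends all the $g_i$ and $h_i$. Put
$$Q_i'=\{A\in Q_i\mid f(A)\notin F\},\qquad H_i'=\{A\in H_i\mid f(A)\in f(Q_i')\}.$$
Then $Q_i'\neq\emptyset$ because $F\not\models\mathcal Q$, and $f(Q_i')=f(H_i')$ because $f(Q_i')\subseteq f(H_i)$. Let $P_i$ group the terms of $Q_i'\cup H_i'$ by their value under $f$.

By $(*)$, each $P_i$ is admissible and (U3) holds. Condition (U1) holds because $u_i$ and $f$ identify the same terms of $Q_i'\cup H_i'$. For (U2), let $z$ be an existential variable of $H_i$. The fresh variable $f(z)$ is not the image of a constant or of another term of $H_i$. Nor is it the image of a variable of $Q_i\setminus Q_i'$, since these atoms are sent into $F$.

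We have thus defined a disjunctive piece-unifier $\mu$. Since $f\circ u=f$,
$$f(\beta_\lor(\mathcal Q,R,\mu))=f(B)\cup\bigcup_i f(Q_i\setminus Q_i')\subseteq F.\qquad∎$$

**Theorem 1 (Soundness and completeness).** *Let $\mathcal R$ be a set of disjunctive existential rules, $\mathcal Q$ a UCQ and $F$ a fact base. Then $F,\mathcal R\models\mathcal Q$ if and only if $F$ satisfies some piece-rewriting of $\mathcal Q$ with $\mathcal R$.*

*Proof.* ($\Leftarrow$) Let $M$ be a model of $\mathcal R$ to which $F$ maps. Then $M$ satisfies the given piece-rewriting. Whenever $M\models\beta_\lor(\mathcal Q',R,\mu)$ with $R\in\mathcal R$, the trigger given by Lemma 2 is satisfied in $M$, so $M\models\mathcal Q'$. Undoing the rewriting steps one by one gives $M\models\mathcal Q$.

($\Rightarrow$) Call a fact base *quiet* if it satisfies no piece-rewriting of $\mathcal Q$. We claim that if $(R,h)$ is a trigger on a quiet fact base $G$, with $R\in\mathcal R$, then some member of $\alpha_\lor(G,R,h)$ is quiet.

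Otherwise each member satisfies a piece-rewriting of $\mathcal Q$. The union $\mathcal Q'$ of these finitely many piece-rewritings is again one: a step available from a UCQ is available from any larger UCQ, so their sequences of steps can be concatenated. As $G$ is quiet, $G\not\models\mathcal Q'$. By Lemma 3, one more step yields a piece-rewriting that $G$ satisfies. This contradiction proves the claim.

Now suppose that $F_0=F$ is quiet. Obtain $F_{j+1}$ by applying the finitely many triggers on $F_j$ one after another, keeping a quiet outcome each time. Let $M=\bigcup_jF_j$. Every trigger on $M$ is a trigger on some $F_j$ and is satisfied in $F_{j+1}$. So $M$ is a model of $\mathcal R$ containing $F$. A CQ of $\mathcal Q$ that mapped to $M$ would map to some $F_j$, which is quiet. Hence $F,\mathcal R\not\models\mathcal Q$. ∎

**Further remarks.** Two other properties established by LMP follow at once.

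First, suppose that $k$ trigger applications, starting from $F$, produce a finite tree whose leaves all satisfy $\mathcal Q$. Then $F$ satisfies a piece-rewriting obtained in at most $k$ steps. Indeed, working upwards from the leaves, we concatenate the sequences of the children and add at most one step by Lemma 3.

Second, let $\mathcal Q_2$ entail $\mathcal Q_1$, and put $F=\beta_\lor(\mathcal Q_2,R,\mu_2)$. Lemma 2 gives a trigger on $F$ whose outcomes all satisfy $\mathcal Q_2$, hence $\mathcal Q_1$. By Lemma 3, $F$ satisfies $\mathcal Q_1$ or some $\beta_\lor(\mathcal Q_1,R,\mu_1)$. This is the property that lets the breadth-first algorithm of LMP discard redundant CQs.

**Related work.** Lemmas 2 and 3 correspond to the backward-forward and forward-backward lemmas of LMP. Their proof of the latter passes through the property just stated, which is the longest step of their argument. We instead read the unifier off a homomorphism, as is usual for conjunctive rules (Baget et al. 2011; König et al. 2015). The construction of $M$ follows the classical model-existence argument for consistency properties (Smullyan 1968), and it replaces both the chase tree and König's lemma.

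## 4 Which Disjunctive Rules Fail to Be *fus*?

A set of atoms is *connected* if any two of its atoms are linked by a chain of its atoms in which consecutive ones share a variable. A rule is connected if the set of all its atoms is. The next example shows that Theorem 5 of LMP needs a further hypothesis.

**Proposition 1.** *The connected source-to-target rule*
$$R=\ b_1(x)\land b_2(y)\to\big(t_1(x)\land s(x,y)\big)\lor\big(t_2(y)\land s(x,y)\big)$$
*is not equivalent to a conjunctive rule, yet $\{R\}$ is fus.*

*Proof.* On the facts $b_1(a),b_2(b)$, with $a$ and $b$ constants, $R$ entails $t_1(a)\lor t_2(b)$ but neither disjunct. This cannot happen with a conjunctive rule, whose chase is a single universal model.

Let $R_i$ keep only the $i$-th disjunct of $R$. Each $R_i$ entails $R$. Conversely, let $M$ be a model of $R$. It contains $s(c,d)$ whenever it contains $b_1(c)$ and $b_2(d)$. So if $M$ violates $R_1$, some $c$ has $b_1(c)\in M$ and $t_1(c)\notin M$. Then $R$ forces $t_2(d)$ for every $d$ with $b_2(d)\in M$, and $M$ is a model of $R_2$.

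Therefore $F,\{R\}\models\mathcal Q$ if and only if $F,\{R_i\}\models\mathcal Q$ for both $i$. A step with $R_i$ produces a CQ with fewer target atoms than the CQ it rewrites, so only finitely many CQs arise up to renaming. By Theorem 1, each $(\mathcal Q,\{R_i\})$ has a UCQ-rewriting. The conjunction of these two UCQs is equivalent to a UCQ. ∎

In this example a trigger can combine facts from unrelated parts of the data. A connected, constant-free body prevents this.

**Theorem 2.** *Let $R=B\to H_1\lor\dots\lor H_n$ be a connected constant-free rule whose body is connected. If $R$ is not equivalent to a conjunctive rule, there is a CQ $Q$ such that $(\{Q\},\{R\})$ has no UCQ-rewriting.*

*Proof.* Each $B\cup H_i$ is connected, since distinct disjuncts share only variables of $B$. Delete disjuncts as long as the rule stays equivalent, and keep the notation for the result. We still have $n\ge2$. For $i=1,2$, the disjunct $H_i$ cannot be deleted. So there are a model $M_i$ of $R$, on the predicates of $R$, and a homomorphism $g_i$ from $B$ to $M_i$ that extends to no disjunct other than $H_i$.

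Let $\mathbf x$ list the variables of $B$. Write $B[\mathbf t]$ and $H_i[\mathbf t]$ for the result of replacing $\mathbf x$ by $\mathbf t$, with existential variables remaining quantified. With a fresh predicate $p$ and disjoint copies $\mathbf x^1,\dots,\mathbf x^n$ of $\mathbf x$, let
$$Q=p(\mathbf x^1,\dots,\mathbf x^n)\land H_1[\mathbf x^1]\land\dots\land H_n[\mathbf x^n].$$

For $m\ge1$, take disjoint copies $\mathbf b_1,\dots,\mathbf b_m$ of $\mathbf x$ and a further variable $c$. Put $\mathbf b_0=\mathbf b_{m+1}=\mathbf c=(c,\dots,c)$. The fact base $F_m$ consists of:

- the set $C$ of all atoms $r(c,\dots,c)$ with $r$ a predicate of $R$;
- the sets $B[\mathbf b_j]$, for $1\le j\le m$;
- the *links* $L_j=p(\mathbf b_j,\mathbf b_{j+1},\mathbf c,\dots,\mathbf c)$, for $0\le j\le m$;
- for $1\le j\le m$ and $3\le i\le n$, a *blocker*: the $p$-atom with $\mathbf b_j$ in block $i$ and $\mathbf c$ in all other blocks.

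Suppose that $F_m$ maps to a model of $R$ in which $Q$ fails, and keep the same names for the images of terms. All $H_i[\mathbf c]$ hold, so the blockers make $H_i[\mathbf b_j]$ false for $i\ge3$ and $1\le j\le m$. If $H_1[\mathbf b_j]$ holds, then $L_j$ makes $H_2[\mathbf b_{j+1}]$ false, and for $j<m$ the rule forces $H_1[\mathbf b_{j+1}]$. Starting from $H_1[\mathbf b_0]$, we find that $H_2[\mathbf b_{m+1}]=H_2[\mathbf c]$ is false, a contradiction. So $F_m,\{R\}\models Q$.

Now remove a link $L_k$. Take the disjoint union of $C$, a copy of $M_1$ for each $1\le j\le k$, and a copy of $M_2$ for each $k<j\le m$. All terms of the copies are renamed to fresh variables. This union is a model of $R$, because $R$ is constant-free and $B$ is connected. Send each $B[\mathbf b_j]$ into its copy by $g_1$ or $g_2$, and add the images of the remaining $p$-atoms.

Since $B\cup H_i$ is connected, $H_i[\mathbf b_j]$ holds in the union only if it holds in the $j$-th copy. Thus $Q$ cannot use a blocker. It cannot use a link $L_j$ with $j<k$, as $H_2[\mathbf b_{j+1}]$ is false, or one with $j>k$, as $H_1[\mathbf b_j]$ is false. All $m+1$ links are therefore critical, and Lemma 1 applies. ∎

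**Related work.** The query and the chain are adapted from LMP. We replace their analysis of all possible piece-rewritings with a disjoint union of models. Hernich et al. (2018) use disjoint unions in a similar way to derive coNP-hardness from the failure of the disjunction property. Without its $s$-atoms, the rule of Proposition 1 is a *disconnected disjunction*, a notion that Matos Alfonso and Stamou (2023) introduced to obtain *fus* classes.

## 5 Rewritability through Disjunctive Mappings

We fix the source predicates $\mathcal S=\{\mathsf{zero},\mathsf{succ},\mathsf{end},\mathsf{dom}\}$, where $\mathsf{succ}$ is binary and the others are unary. We also fix two target predicates $\mathsf{in}$ and $\mathsf{out}$ of arity four, and the CQ
$$Q=\{\mathsf{in}(s,t,x,y),\ \mathsf{out}(s,t,x,y)\}.$$

**Theorem 3.** *Given a mapping $\mathcal M$ on these predicates, it is undecidable whether $(\{Q\},\mathcal M)$ has a UCQ-$\mathcal S$-rewriting. This holds even if the rules have no constants, no existential variables, and at most two disjuncts, each a single atom.*

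The idea is that, in a model where $Q$ fails, $\mathsf{out}(\mathbf v)\lor\mathsf{in}(\mathbf v')$ implies $\mathsf{in}(\mathbf v)\to\mathsf{in}(\mathbf v')$. A mapping can thus follow a computation although it is not recursive.

**Two-counter machines.** A machine has states $0,\dots,k$, with $k\ge1$, and two counters ranging over $\mathbb N$. It starts in state $0$ with both counters at $0$, and halts on reaching state $k$. Each state $q<k$ carries one instruction on one counter. The instruction is either "increment and go to $q'$", or "if zero go to $q'$, otherwise decrement and go to $q''$". We view the second kind as two *transitions*, a zero test and a decrement. Whether a given machine halts is undecidable (Minsky 1961).

**The mapping.** For a state $q$, let $\mathsf{num}_q(s)$ abbreviate
$$\mathsf{zero}(w_0)\land\mathsf{succ}(w_0,w_1)\land\dots\land\mathsf{succ}(w_{q-1},w_q),$$
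where $w_q$ is $s$ and the other variables are fresh at each use. A tuple $(s,t,x,y)$ stands for a state, a time and two counter values. The mapping $\mathcal M$ has the following rules, with one step rule for each transition from $q$ to $q'$:
$$
\begin{array}{lrcl}
\text{(start)}&\mathsf{zero}(z)&\to&\mathsf{in}(z,z,z,z)\\
\text{(step)}&\mathsf{num}_q(s)\land\mathsf{num}_{q'}(s')\land\mathsf{succ}(t,t')\land\theta&\to&\mathsf{out}(s,t,x,y)\lor\mathsf{in}(s',t',x',y')\\
\text{(halt)}&\mathsf{num}_k(s)&\to&\mathsf{out}(s,t,x,y)\\
\text{(end)}&\mathsf{end}(t)&\to&\mathsf{out}(s,t,x,y)
\end{array}
$$
For a transition on the first counter, $y'$ is the variable $y$, and $\theta$ is:

- $\mathsf{succ}(x,x')$ for an increment;
- $\mathsf{succ}(x',x)$ for a decrement;
- $\mathsf{zero}(x)$ for a zero test, in which case $x'$ is the variable $x$.

The second counter is treated symmetrically. Finally, every body also contains $\mathsf{dom}(w)$ for each variable $w$ of its head, so no variable is existential.

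A fact base $F$ on $\mathcal S$ determines a directed graph $G(F)$ on the 4-tuples of its terms. Each trigger of a step rule gives an edge from its $\mathsf{out}$-tuple to its $\mathsf{in}$-tuple. Each trigger of (start) makes its head tuple *initial*, and each trigger of (halt) or (end) makes its head tuple *final*. A walk from an initial vertex to a final one is *accepting*.

**Lemma 4.** *For every fact base $F$ on $\mathcal S$, we have $F,\mathcal M\models Q$ if and only if $G(F)$ has an accepting walk.*

*Proof.* Suppose that $F$ maps to a model of $\mathcal M$ in which $Q$ fails. There, $\mathsf{in}$ holds at the images of initial vertices, propagates along edges, and fails at the images of final vertices. So no walk is accepting.

Conversely, suppose that no walk is accepting. Add to $F$ the atom $\mathsf{in}(\mathbf v)$ for each vertex $\mathbf v$ reachable from an initial one, and $\mathsf{out}(\mathbf v)$ for every other vertex. The result is a model of $\mathcal M$ in which $Q$ fails. ∎

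*Proof of Theorem 3.* We show that a UCQ-$\mathcal S$-rewriting exists if and only if the machine halts. For $m\ge k$, treat $0,\dots,m$ as variables and put
$$I_m=\{\mathsf{zero}(0)\}\cup\{\mathsf{succ}(i,i+1)\mid 0\le i<m\}\cup\{\mathsf{dom}(i)\mid 0\le i\le m\}.$$
As long as the run lasts, let $\mathbf c_t=(q_t,t,x_t,y_t)$ record its state and counters after $t$ steps. Since $q_t\le k$ and $x_t,y_t\le t$, this is a vertex of $G(I_m)$ when $t\le m$. In $I_m$, $\mathsf{num}_q$ holds exactly at $q$, $\mathsf{zero}$ holds exactly at $0$, and $0$ has no predecessor. The step rules therefore follow the instructions exactly:

> $(\dagger)$ The only initial vertex of $G(I_m)$ is $\mathbf c_0$. If $t<m$ and $q_t\ne k$, exactly one edge leaves $\mathbf c_t$. It leads to $\mathbf c_{t+1}$ and requires the atom $\mathsf{succ}(t,t+1)$.

*Suppose that the machine does not halt.* Let $F_m=I_m\cup\{\mathsf{end}(m)\}$. By $(\dagger)$, the walk $\mathbf c_0,\dots,\mathbf c_m$ is accepting in $G(F_m)$. If we remove $\mathsf{succ}(i,i+1)$, the reachable vertices are among $\mathbf c_0,\dots,\mathbf c_i$. None of these is final, since its state is not $k$ and its time is not $m$. By Lemma 4, all $m$ successor atoms of $F_m$ are critical. By Lemma 1, there is no UCQ-$\mathcal S$-rewriting.

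*Suppose that the machine halts after $n$ steps.* Put $N=\max(n,k)$. By $(\dagger)$ and (halt), the walk $\mathbf c_0,\dots,\mathbf c_n$ is accepting in $G(I_N)$.

Let $F$ be any fact base on $\mathcal S$ whose graph has an accepting walk of length greater than $N$. Let $t_0,\dots,t_N$ be the time coordinates of its first $N+1$ vertices. The bodies of (start) and (step) show that $i\mapsto t_i$ is a homomorphism from $I_N$ to $F$. Homomorphisms carry triggers to triggers, so the image of $\mathbf c_0,\dots,\mathbf c_n$ is an accepting walk of length $n\le N$ in $G(F)$.

By Lemma 4, it follows that $F,\mathcal M\models Q$ if and only if $G(F)$ has an accepting walk of length at most $N$. This condition is a UCQ on $\mathcal S$. It has one CQ for each sequence made of (start), at most $N$ step rules, and (halt) or (end). That CQ is the union of safe copies of their bodies, with the $\mathsf{in}$-tuple of each rule identified with the $\mathsf{out}$-tuple of the next. This UCQ is the required rewriting. ∎

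**Related work.** Running a machine along a successor relation, so that halting makes a recursion bounded, is the method of Gaifman et al. (1993) for datalog boundedness. We reuse that idea and prove everything we need from it. The propagation behind Lemma 4 already appears, for unary predicates, in Example 6 of LMP. Their own reduction places the body of each datalog rule in a separate CQ, and so needs a union of CQs. Placing the transitions in the mapping is what lets us keep the query fixed.

## 6 Perspectives

Theorem 3 settles the second open problem of LMP: rewritability through a disjunctive mapping remains undecidable for a single CQ. Our arguments leave two questions unanswered.

1. Which disjunctive rules with constants or a disconnected body are *fus*? By Proposition 1, connectedness of the whole rule does not exclude it.
2. Is UCQ-rewritability decidable for source-to-target rules when the data may also contain target atoms? This is the third problem of LMP. Our bound on walks does not cover it, because an $\mathsf{in}$-atom in the data can start a walk at a time that is not marked $\mathsf{zero}$.
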